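# Sharp resolution limits for hierarchical heterogeneity analysis by penalized fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In hierarchical heterogeneity analysis, one block of regression coefficients defines subgroups and a second block defines nested sub-subgroups. Ren et al. (2021) showed that their fusion objective has a local minimizer with the correct structure, but gave no proven way to select it. Under standard regularity conditions, we first obtain their conclusions with weaker size, tuning and separation requirements and a faster rate. We then determine when the numbers of subgroups and sub-subgroups can be learned from data. Here we assume fixed dimensions, bounded coefficients, and bounded continuous covariates whose distribution does not depend on membership. Let $m$ be the smallest sub-subgroup size, and $b_1,b_2\le 1$ the fine and rough coefficient gaps. With at most $K\ge3$ sub-subgroups, for fixed $K$, the minimax condition is
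$$m\,\min\{b_1^{2K-2},\ \max(b_1^{2K-3}b_2,\ b_1^{2K-5}b_2^2)\}\gg\sqrt n .$$
Under sub-Gaussian errors, it is attained by a local minimizer selected in polynomial time. Under Gaussian errors, with $m/n,b_1,b_2$ below a constant, no procedure is uniformly consistent without it. The case $K=2$ is also settled.

**KEYWORDS**
hierarchy, minimax separation, mixture of regressions, penalization, supervised heterogeneity analysis

## 1 | INTRODUCTION

Disease subtypes often split into finer subtypes when measurements of higher resolution become available. Ren et al. (2021) modeled this with two types of histopathological imaging features. The coefficients of the first type define $K_1$ subgroups, and those of the second type define $K_2$ nested sub-subgroups. Their estimator extends concave pairwise fusion (Ma and Huang, 2017; Ma et al., 2020). Their Theorem 1 gives a local minimizer with the right $K_1$, $K_2$ and memberships, together with a convergence rate.

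Such a theorem does not say which local minimizer to report, and Ren et al. note that their selection criterion lacks theory. Stokell et al. (2021) observed, for the one-level problem, that local minimizer results can hold at separations where no estimator succeeds.

For Gaussian mixtures with one level, the limits are better understood. Heinrich and Kahn (2018), Wu and Yang (2020) and Doss et al. (2023) give optimal estimation rates. The closest result to ours is that of X. Liu and Zhang (2024). They count $k$ univariate components with gap $b$ and smallest weight $\pi$ from order $\pi^{-2}b^{-(4k-4)}$ observations, and show that the exponent of $b$ is optimal. This exponent goes back to super-resolution (P. Liu and Zhang, 2019). Gassiat and Naulet (2026) and Nguyen et al. (2026) further study order estimation and rates under separation. A hierarchy raises a different question: which components share part of their parameter exactly? To our knowledge, its threshold has not been determined.

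This study advances the theory in three ways. First, Theorem 1 strengthens the theorem of Ren et al. in its own setting. Second, in a fixed-dimensional random design, Theorem 2 gives a local minimizer that is computed from the data and identifies $K_1$, $K_2$ and the shape of the hierarchy. Third, Theorem 3 shows that the condition of Theorem 2 is necessary in the minimax sense. Theorems 2 and 3 are the main contribution. For three or more sub-subgroups, the threshold has three regimes, and only one of them appears in the one-level theory.

## 2 | METHODS

We observe
$$y_i=x_i^\top\beta_i^*+z_i^\top\gamma_i^*+\epsilon_i,\qquad i=1,\dots,n,$$
with $x_i\in\mathbb R^q$ and $z_i\in\mathbb R^p$. Write $w_i=(x_i^\top,z_i^\top)^\top$ and $\theta_i=(\beta_i^\top,\gamma_i^\top)^\top$. Equal values of $\beta_i^*$ define the subgroups $\mathcal G^*_1,\dots,\mathcal G^*_{K_1}$. Equal values of $\gamma_i^*$ define the sub-subgroups $\mathcal T^*_1,\dots,\mathcal T^*_{K_2}$, each contained in one subgroup.

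Let $m=|\mathcal T_{\min}|$ and $|\mathcal G_{\min}|$ be the smallest sizes at the two levels. Let $b_1$ be the smallest distance between distinct values of $\gamma^*_i$, and $b_2$ that between distinct values of $\beta^*_i$. A minimum over an empty set is infinite, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 | Penalized estimation

The objective of Ren et al. is
$$Q(\theta)=\frac12\sum_i(y_i-w_i^\top\theta_i)^2+\sum_{i<j}P_{\lambda_1}(\|\theta_i-\theta_j\|)+\sum_{i<j}P_{\lambda_2}(\|\beta_i-\beta_j\|).\tag{2.1}$$
For a pair of nested partitions, the *nested fit* is the least squares fit with $\beta_i$ constant on subgroups and $\gamma_i$ constant on sub-subgroups. Section 2.3 builds a list of nested fits that are strict local minimizers of (2.1). We now describe how to choose among them.

The *configuration* of $\theta$ is the measure $F=n^{-1}\sum_i\delta_{\theta_i}$, and $F^*$ denotes the true one. Its *shape* is the multiset giving, for each subgroup, the number of its sub-subgroups. The shape determines $K_1$ and $K_2$.

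Except in Theorem 1, gaps larger than 1 are replaced by 1. Define $R_1=1$, $R_2(b_1,b_2)=b_1\min(b_1,b_2)$ and, for $k\ge3$,
$$R_k(b_1,b_2)=\min\{b_1^{2k-2},\max(b_1^{2k-3}b_2,\,b_1^{2k-5}b_2^2)\}=\begin{cases}b_1^{2k-3}b_2,& b_2\le b_1^2,\\ b_1^{2k-5}b_2^2,& b_1^2\le b_2\le b_1^{3/2},\\ b_1^{2k-2},& b_2\ge b_1^{3/2}.\end{cases}\tag{2.2}$$
This function is nondecreasing in $b_1,b_2$, nonincreasing in $k$, and at most $\min(b_1,b_2)$. A configuration with $k$ atoms, smallest weight $\pi$ and gaps $b_1,b_2$ has *resolution* $\mathcal R(F)=\pi R_k(b_1,b_2)$.

Let $\bar K$ be a known bound on $K_2$. Let $\mu(F)$ collect the moments $\int\theta^\nu dF$ with $1\le|\nu|\le2\bar K-1$. For $r=|\nu|$, regress $y_i^r$ by least squares on all monomials in $w_i$ of degree at most $r$. Let $\hat\mu_\nu$ be the coefficient of $w^\nu$ divided by $r!/\nu!$. Regressing powers of the response in this way follows Chaganty and Liang (2013). Call $\|\mu(F)-\hat\mu\|_\infty$ the *discrepancy* of $F$.

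Fix a sequence $\omega_n\to\infty$, which may grow arbitrarily slowly. The selection has two steps.

1. Among listed fits with discrepancy at most $\omega_n/\sqrt n$, find one with the largest resolution.
2. Among listed fits with the same shape as that one, report one with the smallest discrepancy.

If no fit qualifies, the output is arbitrary.

**Rationale** Two configurations of different shapes cannot have close moments unless one of them has low resolution (Lemma 2). Step 1 exploits this without knowing $m$, $b_1$ or $b_2$. Step 2 removes $\omega_n$ from the estimation error.

### 2.2 | Statistical properties

We use the following conditions.

**A.1** $P_\lambda(0)=0$, the right derivative of $P_\lambda$ at 0 is $\lambda$, and $P_\lambda$ is constant on $[a\lambda,\infty)$. MCP and SCAD qualify.

**A.2** $\mathrm E\exp(t^\top\epsilon)\le\exp(\sigma^2\|t\|^2/2)$ for all $t\in\mathbb R^n$, with $\sigma$ fixed.

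**A.3** The design is nonrandom, $\|x_i\|\le C\sqrt q$ and $\|z_i\|\le C\sqrt p$. The design matrix $U$ of the true nested fit satisfies $\psi_{\min}(U^\top U)\ge cm$, where $\psi_{\min}$ is the smallest eigenvalue.

**A.4** $p,q,\bar K$ are fixed, $K_2\le\bar K$, and $\|\theta_i^*\|\le M_0$ for a known $M_0$. Memberships are nonrandom. The $w_i$ are i.i.d. from a fixed density with bounded support. The errors are i.i.d., centered, sub-Gaussian and independent of the $w_i$. Both distributions may be unknown.

Conditions A.1–A.3 follow from the standard conditions (C1)–(C3) of Ma et al. (2020), adapted to the nested model. The supplement in which Ren et al. state their conditions was not available to us, and our comparison takes them to have this standard form.

**Theorem 1.** *Suppose that Conditions A.1–A.3 hold. Put $\tau_n=\{(p+q+\log K_2)/m\}^{1/2}$, and assume*
$$\lambda_1\gg\frac{\sqrt{(p+q)\log n}}{m},\qquad\lambda_2\gg\frac{\sqrt{q\log n}}{|\mathcal G_{\min}|\sqrt m},\qquad b_j-a\lambda_j\gg\tau_n\quad(j=1,2).$$
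*With probability tending to one, the true nested fit $\hat\theta$ is a strict local minimizer of (2.1), and it has the true numbers of groups and the true memberships at both levels. Moreover, $\max_i\|\hat\theta_i-\theta_i^*\|=O_p(\tau_n)$.*

Ren et al. obtain the rate $\phi_n=m^{-1}\{(K_1q+K_2p)n\log n\}^{1/2}$, assuming $\phi_n\to0$, $\lambda_j\gg\phi_n$ and $b_j>(a+0.5)\lambda_j$. Our lower bounds on $\lambda_j$ are at most $\phi_n/\sqrt n$, and $\tau_n\le\phi_n/\sqrt{K_2\log n}$. So Theorem 1 contains their result. For fixed $p,q$ and constant gaps, $m\gg\log n$ suffices, in place of $m\gg\sqrt{K_2n\log n}$.

The fit in Theorem 1 still uses the true memberships. The next result does not.

**Theorem 2.** *Suppose that Conditions A.1 and A.4 hold and that*
$$m\,R_{K_2}(b_1,b_2)\gg\omega_n\sqrt n.\tag{2.3}$$
*With probability tending to one, the reported fit is a strict local minimizer of (2.1) for data-driven $\lambda_1,\lambda_2$. It satisfies:*

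*(1) (Numbers of groups) $\mathrm{pr}(\hat K_1=K_1,\hat K_2=K_2)\to1$.*

*(2) (Hierarchy) Its shape equals the true shape with probability tending to one.*

*(3) (Rate of convergence) Let $\theta^*_{(k)}$ and $\hat\theta_{(l)}$ be the distinct true and fitted coefficient vectors. Then*
$$\mathcal L:=\max_k\min_l\|\hat\theta_{(l)}-\theta^*_{(k)}\|=O_p(\rho_n),\qquad\rho_n=\frac{\sqrt n}{m\,b_1^{2K_2-2}}.$$
*If $\rho_n=o(b_1)$, then with probability tending to one, matching each true vector to its nearest fitted vector is a bijection that preserves subgroups.*

For the converse, fix $K\ge2$. Let $\mathcal P_n$ consist of all nested coefficient sequences with $K_2\le K$, $\|\theta_i^*\|\le M_0$, sub-subgroup sizes at least $m$, and gaps at least $b_1$ and $b_2$.

**Theorem 3.** *Let the covariates be as in Condition A.4 and the errors be $N(0,\sigma^2)$. There is $c_0>0$ such that the following hold whenever $m/n,b_1,b_2\in(0,c_0]$.*

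*(1) If $mR_K(b_1,b_2)=O(\sqrt n)$, every procedure satisfies*
$$\liminf_n\sup_{\mathcal P_n}\mathrm{pr}\{(\hat K_1,\hat K_2)\ne(K_1,K_2)\}>0.$$

*(2) If $m\ge\sqrt n$, every procedure reporting at most $K$ vectors satisfies $\liminf_n\sup_{\mathcal P_n}\mathrm{pr}\{\mathcal L\ge\min(\rho_n,b_1)/2\}>0$, where $\rho_n$ is evaluated at $K_2=K$.*

*(3) If $m\to\infty$, then for every procedure the infimum over $\mathcal P_n$ of the probability of recovering all sub-subgroup memberships tends to zero.*

Theorem 2 holds along every sequence of true parameters, and $R_k$ is monotone. Hence, in the setting of Theorem 3,
$$(K_1,K_2)\text{ is estimable uniformly over }\mathcal P_n\iff mR_K(b_1,b_2)/\sqrt n\to\infty .$$
For sufficiency, take $\omega_n=(mR_K/\sqrt n)^{1/2}$. For example, let $K\ge3$, $m\asymp n$, $b_1=n^{-s}$ and $b_2=n^{-t}$ with $s,t>0$. Consistency is then possible exactly when
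$$(2K-2)s<\tfrac12\quad\text{and}\quad\min\{(2K-3)s+t,\ (2K-5)s+2t\}<\tfrac12 .$$

When $b_1\asymp1$, condition (2.3) reads $mb_2\gg\omega_n\sqrt n$ and the rate is $\sqrt n/m$. For slowly growing $\omega_n$, both improve on Ren et al., and they now hold for a computable estimator. When $b_1\to0$, their conditions allow cases, such as $m\asymp n$ and $b_1=b_2=n^{-1/3}$, in which no estimator can count the groups. Theorem 3(3) shows that exact memberships are out of reach for any estimator, which is why Theorem 2(2) concerns the shape.

One could also estimate the coefficients at rate $\rho_n$ and merge those that are close. The guarantee for this approach needs $m\,b_1^{2K_2-2}\min(b_1,b_2)\gg\sqrt n$, which exceeds the sharp requirement by a factor of at least $1/b_1$ when $K_2\ge2$. Proofs are in the Supporting Information.

### 2.3 | Computation

For a nested fit with residuals $e_i$, define
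$$\Lambda_1=2\max_{\mathcal T}\max_{i\in\mathcal T}\frac{|e_i|\,\|w_i\|}{|\mathcal T|},\qquad\Lambda_2=2\max_{\mathcal T\subset\mathcal G}\frac{\|\sum_{i\in\mathcal T}e_ix_i\|}{|\mathcal T|\,|\mathcal G|},$$
where $\mathcal T$ and $\mathcal G$ range over its sub-subgroups and subgroups.

The list is built by the standard device of rounding and dynamic programming. Round each entry of $(w_iw_i^\top,w_iy_i)$ to the nearest multiple of $n^{-2}$. For $k\le\bar K$, the *signature* of an assignment of subjects to $k$ labels consists of the $k$ counts and the $k$ sums of rounded entries. Add subjects one at a time, keeping one assignment for each signature reached. By induction, every attainable signature has a representative at the end.

For each representative with no empty label, and each grouping of its labels into subgroups, compute the nested fit. Keep it if:

- it is unique and its coefficient vectors have norm at most $2M_0$;
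- the gaps $\hat b_1,\hat b_2$ between its sub-subgroups and between its subgroups are positive;
- $\lambda_j:=\hat b_j/(2a)>\Lambda_j$ for $j=1,2$.

By Lemma 1, every kept fit is a strict local minimizer of (2.1) at these $\lambda_j$. For fixed $p,q,\bar K$, the number of arithmetic operations is polynomial in $n$ and $\max_i|y_i|$.

## 3 | DISCUSSION

We have strengthened the existence theorem for hierarchical fusion and found the signal level at which its structural conclusion can be reached from data. For $K\ge3$, counting subgroups is no harder than counting sub-subgroups when $b_2\ge b_1^{3/2}$. Below that level, the hardest configurations have coefficients on a parabola, two of which share a subgroup.

Several limits remain. Theorems 2 and 3 need fixed dimensions and a fixed bound on $K_2$. Condition A.4 excludes intercepts, binary covariates, and covariate distributions that vary across groups. The threshold is a worst case over shapes with $K_2\le K$, and a particular shape may be easier. The rate $\rho_n$ is shown to be optimal only when $\rho_n\lesssim b_1$. Finally, the running time is a polynomial of high degree, and we make no claim about numerical performance.

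## REFERENCES

Chaganty, A.T. & Liang, P. (2013) Spectral experts for estimating mixtures of linear regressions. *International Conference on Machine Learning*.

Doss, N., Wu, Y., Yang, P. & Zhou, H.H. (2023) Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51, 62–95.

Gassiat, É. & Naulet, Z. (2026) Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Heinrich, P. & Kahn, J. (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2844–2870.

Liu, P. & Zhang, H. (2019) A mathematical theory of computational resolution limit in one dimension. arXiv:1912.05430.

Liu, X. & Zhang, H. (2024) Model selection and parameter estimation of one-dimensional Gaussian mixture models. arXiv:2404.12613.

Ma, S. & Huang, J. (2017) A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112, 410–423.

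Ma, S., Huang, J., Zhang, Z. & Liu, M. (2020) Exploration of heterogeneous treatment effects via concave fusion. *International Journal of Biostatistics*, 16, 20180026.

Nguyen, H., Le, D., Rinaldo, A. & Ho, N. (2026) On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

Panahi, A., Dubhashi, D., Johansson, F.D. & Bhattacharyya, C. (2017) Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *International Conference on Machine Learning*.

Ren, M., Zhang, Q., Zhang, S., Zhong, T., Huang, J. & Ma, S. (2021) Hierarchical cancer heterogeneity analysis based on histopathological imaging features. *Biometrics*, doi:10.1111/biom.13544.

Stokell, B.G., Shah, R.D. & Tibshirani, R.J. (2021) Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society, Series B*, 83, 579–611.

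Wu, Y. & Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 1981–2007.

## SUPPORTING INFORMATION

### A | Proof of Theorem 1

The following lemma refines the averaging argument of Ma and Huang (2017). The scaling by group size is familiar from convex clustering (Panahi et al., 2017).

**Lemma 1.** *Assume A.1. Consider a nested fit $\hat\theta$ whose design has full column rank. Suppose that its $\gamma$-values in different sub-subgroups are more than $a\lambda_1$ apart, and its $\beta$-values in different subgroups are more than $a\lambda_2$ apart. If $\lambda_j>\Lambda_j$ for $j=1,2$, it is a strict local minimizer of (2.1).*

*Proof.* Perturb $\hat\theta_i$ by $\zeta_i$, whose $\beta$-part is $\xi_i$. Put
$$S_1=\sum_{\mathcal T}\sum_{i<j\in\mathcal T}\|\zeta_i-\zeta_j\|,\qquad S_2=\sum_{\mathcal G}\sum_{i<j\in\mathcal G}\|\xi_i-\xi_j\|.$$
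Fix $\lambda_j'\in(\Lambda_j,\lambda_j)$. For small $\zeta$, the first penalty is unchanged across sub-subgroups and the second is unchanged across subgroups. The remaining terms increase by at least $\lambda_1'S_1+\lambda_2'S_2$.

The normal equations are $\sum_{i\in\mathcal T}e_iz_i=0$ and $\sum_{i\in\mathcal G}e_ix_i=0$. With bars denoting averages, they give
$$\sum_ie_iw_i^\top\zeta_i=\sum_{\mathcal T}\sum_{i\in\mathcal T}e_iw_i^\top(\zeta_i-\bar\zeta_{\mathcal T})+\sum_{\mathcal G}\sum_{\mathcal T\subset\mathcal G}\Big(\sum_{i\in\mathcal T}e_ix_i\Big)^\top(\bar\xi_{\mathcal T}-\bar\xi_{\mathcal G}).$$
We have $\|\zeta_i-\bar\zeta_{\mathcal T}\|\le|\mathcal T|^{-1}\sum_{j\in\mathcal T}\|\zeta_i-\zeta_j\|$ and $\|\bar\xi_{\mathcal T}-\bar\xi_{\mathcal G}\|\le(|\mathcal T||\mathcal G|)^{-1}\sum_{i\in\mathcal T,j\in\mathcal G}\|\xi_i-\xi_j\|$. So the display is at most $\Lambda_1S_1+\Lambda_2S_2$, and
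$$Q(\hat\theta+\zeta)-Q(\hat\theta)\ge\tfrac12\sum_i(w_i^\top\zeta_i)^2+(\lambda_1'-\Lambda_1)S_1+(\lambda_2'-\Lambda_2)S_2.$$
If $S_1=S_2=0$ and $\zeta\ne0$, the first term is positive by full rank. ∎

The error of each fitted vector is a subvector of $(U^\top U)^{-1}U^\top\epsilon$. It is therefore sub-Gaussian in $\mathbb R^{p+q}$ with variance proxy $\sigma^2/(cm)$. A $1/2$-net of the sphere and a union bound over the $K_2$ vectors give $\max_i\|\hat\theta_i-\theta^*_i\|=O_p(\tau_n)$. Hence the fitted gaps exceed $a\lambda_j$ with probability tending to one.

The residual vector is an orthogonal projection of $\epsilon$, so it satisfies A.2. Apply union bounds over the $n$ residuals and over the at most $n^2$ coordinates of the sums $\sum_{i\in\mathcal T}e_ix_i$. They give
$$\max_i|e_i|=O_p(\sqrt{\log n}),\qquad\max_{\mathcal T}|\mathcal T|^{-1/2}\Big\|\sum_{i\in\mathcal T}e_ix_i\Big\|=O_p(\sqrt{q\log n}).$$
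Thus $\Lambda_j=o_p(\lambda_j)$, and Lemma 1 applies. ∎

### B | Moments determine the hierarchy

Here a configuration is any probability measure on the ball of radius $2M_0$ with at most $\bar K$ atoms, whose $\gamma$-parts are distinct. Atoms with the same $\beta$-part form a *class*, and $K_1(F)$ is the number of classes. Put $d=\|\mu(F)-\mu(H)\|_\infty$. Let $\pi$ and $b_1$ refer to $H$.

**Lemma 2.** *There are $c,C>0$, depending only on $p,q,\bar K,M_0$, such that:*

*(i) If $d\le c\min\{\mathcal R(F),\mathcal R(H)\}$, then $F$ and $H$ have the same shape.*

*(ii) Suppose they have the same shape, $d\le c\mathcal R(H)$, and each atom of $H$ is within $cb_1$ of an atom of $F$. Then this matching preserves classes.*

*(iii) If both have $k$ atoms, each atom of $H$ is within $Cd/(\pi b_1^{2k-2})$ of an atom of $F$.*

Isolating an atom with a polynomial is a standard device; see Wu and Yang (2020) and P. Liu and Zhang (2019). The new arguments are Steps 2–5 below.

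*Proof of (i).* Otherwise, there are sequences of pairs with different shapes and $d=o(\min\{\mathcal R(F),\mathcal R(H)\})$. We pass to subsequences freely. Atoms of $F$ and $H$ are treated as different labeled points even if they coincide.

**Step 0: reduction to the plane.** For boundedly many nonzero vectors $\xi$, there is a unit vector $e$ with $|e^\top\xi|\gtrsim\|\xi\|$ for all of them. Indeed, a uniformly random $e$ works with positive probability. Apply this to the differences of $\gamma$-parts within $F$ and within $H$, and separately to the nonzero differences of $\beta$-parts.

We obtain planar atoms $(u,v)$, where $u$ comes from $\gamma$ and the *height* $v$ comes from $\beta$. Shapes are preserved, resolutions shrink by at most a constant factor, and $d$ grows by at most a constant factor. Let $b$ and $h$ be the $u$-gap and height gap of $H$, truncated at 1, and put $\Delta=d/\pi$.

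Let $Z$ be a set of atoms and $X\notin Z$ an atom of weight $\pi_X$. Let $f$ be a polynomial with bounded coefficients and degree at most $|Z|$ that vanishes on $Z$. Integrating $f\prod_{Y\notin Z\cup\{X\}}(u-u_Y)$ against $H-F$ gives
$$\pi_X|f(X)|\prod_{Y\notin Z\cup\{X\}}|u_X-u_Y|\lesssim d.\tag{B.1}$$

**Step 1: the numbers of atoms agree.** Suppose $H$ has $k$ atoms and $F$ has fewer. Each atom of $F$ is at $u$-distance less than $b/2$ from at most one atom of $H$. So some $X\in H$ is at $u$-distance at least $b/2$ from all other atoms. Then (B.1) with $f=1$ gives $\Delta\gtrsim b^{2k-2}$, a contradiction. By symmetry, both measures have $k$ atoms, and we may assume $k\ge2$.

**Step 2: deficient families.** Call a class *multiple* if it has at least two atoms. Consider a family of $r$ multiple classes of $F$, with heights $\alpha_1,\dots,\alpha_r$ and $M$ atoms in total. An atom of $H$ is *near* $\alpha_i$ if its height differs from $\alpha_i$ by less than $h/2$. At most one class of $H$ is near each $\alpha_i$. Call the family *deficient* if fewer than $M$ atoms of $H$ are near its heights.

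In a deficient family, more than $k-M$ atoms of $H$ are near no $\alpha_i$. One of them, $X$, is at $u$-distance at least $b/2$ from the other $k-M$ atoms of $F$. Taking $f=\prod_i(v-\alpha_i)$ in (B.1) gives
$$\Delta\gtrsim h^rb^{2k-1-M}.\tag{B.2}$$

If $K_1(F)<K_1(H)$, the family of all multiple classes of $F$ is deficient. Otherwise we would have $K_1(H)\le r+k-M=K_1(F)$. For $k=2$, (B.2) then gives $\Delta\gtrsim hb$, a contradiction. By symmetry, this settles $k=2$.

Now let $k\ge3$. Replace $h$ by $\min(h,b^{3/2})$. This leaves $R_k$ unchanged, and the argument above remains valid. We have
$$\Delta=o\{\max(hb^{2k-3},h^2b^{2k-5})\},\qquad\Delta=o(b^{2k-2}).\tag{B.3}$$
Along a subsequence, one of two cases holds. In the *paired case*, every atom of $H$ is at $u$-distance $o(b)$ from an atom of $F$. In the *unpaired case*, some $O\in H$ is at $u$-distance $\gtrsim b$ from all other atoms.

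**Step 3: the paired case.** The pairing is a bijection between atoms $l\in F$ and $l'\in H$. Unpartnered atoms are at $u$-distance $\gtrsim b$. We claim that the pairing maps each class of $F$ into a class of $H$.

Suppose instead that $v_1=v_2$ but $v_{1'}\ne v_{2'}$. Translate so that $v_1=v_2=0$, and assume $|v_{1'}|\ge h/2$. Choose a third pair $3,3'$, and write $D_{ij}=|u_i-u_j|$. Applying (B.1) with $f=v$, $Z=\{1,2\}$ and $X=1'$ gives
$$hD_{12}D_{13}^2b^{2k-6}\lesssim\Delta.$$
By (B.3), this forces $h\gg b^2$. Hence $\Delta=o(h^2b^{2k-5})$ and $D_{12}D_{13}^2=o(hb)$. Put $g(u)=(u-u_1)(u-u_2)$. Then
$$|g(u_3)|=D_{13}D_{23}\le D_{13}(D_{12}+D_{13})=o(h).$$

Let $N=|v_3|+|g(u_3)|$. The polynomial $f=\{v_3g(u)-g(u_3)v\}/N$ has bounded coefficients and vanishes at $1,2,3$. For $X\in\{1',2'\}$, (B.1) and (B.3) give $f(X)=o(b^2)$. Also $g(u_X)=o(bD_{12})$. Therefore
$$|v_X|=o\Big(\frac{NbD_{12}}{D_{13}D_{23}}\Big),\qquad X\in\{1',2'\}.\tag{B.4}$$
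Since $D_{13}D_{23}\gtrsim bD_{12}$, we get $v_X=o(N)$. In particular $h=o(N)$, and so $N\sim|v_3|$.

The line through $2'$ and $3$ is the zero set of
$$\ell=\frac{(u_3-u_{2'})(v-v_{2'})-(v_3-v_{2'})(u-u_{2'})}{|u_3-u_{2'}|+|v_3-v_{2'}|}.$$
At $1'$, its numerator equals
$$(u_3-u_{2'})v_{1'}+(u_{1'}-u_3)v_{2'}-v_3(u_{1'}-u_{2'}).$$
By (B.4), the first two terms are $o(|v_3|D_{12})$. The third has modulus $\sim|v_3|D_{12}$. Hence
$$|\ell(1')|\gtrsim\min(D_{12},\,|v_3|D_{12}/D_{23})\gtrsim h.$$
The last step uses $D_{12}\gtrsim b\ge h$ and (B.4) at $X=1'$. Now apply (B.1) with $f=v\ell$, $Z=\{1,2,2',3\}$ and $X=1'$. It gives $\Delta\gtrsim h^2b^{2k-5}$, a contradiction.

The claim follows. So $K_1(H)\le K_1(F)$, and if equality holds, the pairing is a bijection of classes. This step has not used $\mathcal R(F)$.

**Step 4: the unpaired case.** At $O$, (B.1) with $f=1$ gives $\Delta\gtrsim b^{2k-1}$. So again $h\gg b^2$ and $\Delta=o(h^2b^{2k-5})$.

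If $r\ge2$, the right side of (B.2) is at least $h^rb^{2k-1-2r}\ge h^2b^{2k-5}$. If $r=1$ and $M\ge3$, it is at least $b^{2k-2}$. Consequently,
$$\text{a deficient family must be a single class of size two.}\tag{B.5}$$

We show that $K_1(H)\le K_1(F)$. Suppose not. By Step 2 and (B.5), $F$ has exactly one multiple class, $\{1,2\}$, which we place at height 0. Thus $K_1(F)=k-1\ge2$, and all heights in $H$ are distinct.

*Slopes are small.* Let $A,B\ne O$ be two atoms. Apply (B.1) at $O$ to any line through $A$ and $B$, written with a unit normal. By (B.3), the line passes within $o(b)$ of $O$. It is therefore not vertical, so $u_A\ne u_B$. It also makes an angle $o(1)$ with the line $AO$. The line through $1,2$ is horizontal, and the chain of lines $12,\ 1O,\ 1A,\ AO,\ AB$ shows that every slope $s_{AB}$ between two atoms, including $O$, is $o(1)$.

*Curvature is nearly constant.* Let $t_{ABE}$ be the second divided difference of $v$ with respect to $u$ at three atoms. For $A,B,E\ne O$, the polynomial
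$$f=\frac{v-v_A-s_{AB}(u-u_A)-t_{ABE}(u-u_A)(u-u_B)}{1+|t_{ABE}|}$$
has bounded coefficients and vanishes at $A,B,E$. Its numerator at $O$ is $(t_{ABO}-t_{ABE})(u_O-u_A)(u_O-u_B)$. So (B.1) and (B.3) give
$$t_{ABO}-t_{ABE}=o(1+|t_{ABE}|).$$
Any two triples are connected by boundedly many exchanges of an atom with $O$. Hence there is a sequence $T\ge1$ with $1+|t_{ABE}|\sim T$ for all triples.

It follows that every atom $Y$ satisfies
$$\pi_YT^2\prod_{Y'\ne Y}|u_Y-u_{Y'}|\lesssim d.\tag{B.6}$$
If $T\le2$, use $f=1$ in (B.1). Otherwise use the product of two chords $v-v_A-s_{AB}(u-u_A)$ through four other atoms. Such a chord takes the value $t_{ABY}(u_Y-u_A)(u_Y-u_B)$ at $Y$, and $|t_{ABY}|\gtrsim T$.

Let $D$ be the diameter of the set of all $u$-coordinates. From $s_{12}=0$ and $s_{AB}-s_{AE}=t_{ABE}(u_B-u_E)$, we obtain
$$|v_A-v_B|\lesssim TD|u_A-u_B|\quad\text{for all atoms }A,B.\tag{B.7}$$

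*The contradiction.* Take $X\in H$ from Step 2, and put $D_Y=|u_Y-u_X|$. Then $D_Y\ge b/2$ for $Y\notin\{1,2,X\}$, and
$$h/2\le|v_X|=|t_{12X}|D_1D_2\lesssim TD_1D_2.$$

Suppose first that $D_B\ge D/4$ for some $B\notin\{1,2\}$. Choose $A\in H\setminus\{X,B\}$. By (B.7), $h\le|v_A-v_X|\lesssim TD_AD_B$. Then (B.6) at $X$ gives
$$\Delta\gtrsim(TD_1D_2)(TD_AD_B)\,b^{2k-5}\gtrsim h^2b^{2k-5},$$
a contradiction.

Otherwise one of the atoms $1,2$, say $2$, has $D_2\ge D/2$. It is at $u$-distance at least $D/4$ from the $2k-2$ atoms outside $\{1,2\}$. Let $\pi_F,b_F,h_F$ be the smallest weight and the gaps of $F$. We have $b_F\le D$. Since $F$ has at least two heights, (B.7) gives $h_F\lesssim TD^2$. Then (B.6) at atom $2$ yields
$$d\gtrsim\pi_FT^2D^{2k-2}b_F\gtrsim\pi_F\max(h_Fb_F^{2k-3},\,h_F^2b_F^{2k-5})\ge\mathcal R(F),$$
again a contradiction.

**Step 5: the shapes agree.** Steps 3 and 4 also apply with $F$ and $H$ exchanged, so $K_1(F)=K_1(H)$. If either ordering is in the paired case, Step 3 gives equal shapes.

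Suppose both orderings are unpaired and $F$ has a class of size at least 3. By (B.5), the family of all its $r$ multiple classes is not deficient. If $r'$ classes of $H$ are near their heights, then
$$K_1(H)\le r'+k-M\le r+k-M=K_1(F).$$
So $r'=r$, and distinct multiple classes of $F$ are near distinct classes of $H$. By (B.5) again, each class of size at least 3 is near a class at least as large.

The same holds with $F$ and $H$ exchanged. Hence the multisets of class sizes that are at least 3 coincide. The numbers of classes of sizes 1 and 2 are then determined by $k$ and $K_1$. The shapes agree, which proves (i).

*Proof of (ii).* The claim is trivial for at most two atoms. Otherwise, a sequence of counterexamples with $c\to0$ is in the paired case after Step 0, and contradicts Step 3.

*Proof of (iii).* Fix $X\in H$, and assume it is not also an atom of $F$. Integrate the product of the linear functions $(\theta-Y)^\top(X-Y)/\|X-Y\|$ over all other atoms $Y$. This gives $\pi\prod_Y\|X-Y\|\lesssim d$.

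If every atom of $H$ has an atom of $F$ within $b_1/4$, all factors but one are at least $3b_1/4$, and the claim follows. If some $X$ has none, all its factors are at least $b_1/4$. The claim then holds for every such $X$, and it shows $b_1\lesssim d/(\pi b_1^{2k-2})$. This last bound covers the remaining atoms. ∎

### C | Proof of Theorem 2

**Moments.** Let $\Phi(w)$ be the vector of monomials of degree at most $r$. Its second moment matrix $\Sigma$ is nonsingular, because $w_i$ has a density. By the binomial theorem, $\mathrm E(y_i^r\mid w_i)=\Phi(w_i)^\top c_i$ for bounded vectors $c_i$. For $|\nu|=r$, the entry of $c_i$ for $w^\nu$ is $(r!/\nu!)(\theta_i^*)^\nu$.

Put $\bar c=n^{-1}\sum_ic_i$. The sum $\sum_i\Phi(w_i)\{y_i^r-\Phi(w_i)^\top\bar c\}$ has mean $\Sigma\sum_i(c_i-\bar c)=0$. Its terms are independent with bounded variance. The sample Gram matrix converges to $\Sigma$, so
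$$\|\hat\mu-\mu(F^*)\|_\infty=O_p(n^{-1/2}).\tag{C.1}$$

**The list contains a good fit.** By (2.3), $m\gg\sqrt n$ and $\min(b_1,b_2)\gg\sqrt n/m\ge m^{-1/2}$. Let $\{\mathcal T'_k\}$ represent the signature of the true partition, and group its labels as in the truth. It has the true sizes $n_k$. Its sums of $w_iw_i^\top$ and $w_iy_i$ differ from the true ones by at most $1/n$ in each entry.

Hence, with probability tending to one, $\sum_{i\in\mathcal T'_k}w_iw_i^\top\succeq cn_kI$ for all $k$. Also,
$$g_k:=\sum_{i\in\mathcal T'_k}w_i(y_i-w_i^\top\theta^*_{(k)})=\sum_{i\in\mathcal T_k^*}w_i\epsilon_i+O(1/n)=O_p(\sqrt{n_k}).$$
Let $\xi_k$ be the errors of this nested fit and $F'$ its configuration. The true vectors are feasible for the fit, so $(c/2)\sum_kn_k\|\xi_k\|^2\le\sum_kg_k^\top\xi_k$. Thus $\sum_kn_k\|\xi_k\|^2=O_p(1)$, which gives
$$\max_k\|\xi_k\|=O_p(m^{-1/2}),\qquad\|\mu(F')-\mu(F^*)\|_\infty\lesssim\sum_k\frac{n_k}n\|\xi_k\|=O_p(n^{-1/2}).$$

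With probability tending to one, its vectors have norm at most $2M_0$ and its gaps are at least $b_j/2$. Its residuals are bounded by $\max_i|y_i|+C=O_p(\sqrt{\log n})$. So $\Lambda_j=O_p(\sqrt{\log n}/m)=o_p(b_j)$. Therefore $F'$ is listed, has the true shape, and satisfies $\mathcal R(F')\gtrsim\mathcal R(F^*)$. By (C.1), its discrepancy is $O_p(n^{-1/2})$.

**Selection.** With probability tending to one, $F'$ qualifies in the first selection step. The fit $\tilde F$ chosen there then satisfies $\mathcal R(\tilde F)\gtrsim\mathcal R(F^*)$ and
$$\|\mu(\tilde F)-\mu(F^*)\|_\infty\le2\omega_n/\sqrt n=o\{\mathcal R(F^*)\},$$
by (2.3). Lemma 2(i) shows that $\tilde F$ has the true shape, which proves (1) and (2).

It follows that $F'$ also competes in the second step. The reported fit therefore has moments within $O_p(n^{-1/2})$ of those of $F^*$. Lemma 2(iii) and (ii), with $H=F^*$, give (3). ∎

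### D | Proof of Theorem 3

Parts (1) and (2) use Le Cam's two-point method with moment matching, as in Wu and Yang (2020) and X. Liu and Zhang (2024).

In (1), we may replace $m$ by $\max(m,\lceil\sqrt n\rceil)$. This shrinks $\mathcal P_n$ and preserves the hypothesis, since $R_K\le1$. Put $\pi=m/n$ and $b=b_1$. Identify $(u,v)$ with the coefficients $\gamma=(u,0,\dots,0)^\top$ and $\beta=(v,0,\dots,0)^\top$.

We construct pairs $F,H$ with the required gaps and all weights at least $2\pi$. Draw the $\theta_i^*$ independently from one of them. The resulting sequence lies in $\mathcal P_n$ and uses every atom, with probability tending to one. The observations are then i.i.d. with conditional density $f_F(y\mid w)=\int\varphi_\sigma(y-w^\top\theta)\,dF$ or $f_H$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density.

Boundedness gives $f_F\ge c\varphi_\sigma(y)e^{-C|y|}$. Each pair will satisfy
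$$|f_F-f_H|\le C\kappa\,\varphi_\sigma(y)e^{C|y|},\qquad\kappa=O(n^{-1/2}).\tag{D.1}$$
The $\chi^2$ divergence for one observation is then $O(1/n)$, and for the sample it is bounded. So the two error probabilities of any test have a sum bounded away from zero.

**A general construction.** Take nodes $t_1<\dots<t_N$ as the $u$-coordinates of points on the curve $v=0$ or $v=u^2$. Give $t_i$ the mass $\kappa/\prod_{l\ne i}|t_i-t_l|$. Assign the odd nodes to $F$ and the even nodes to $H$.

The integral of a function against $F-H$ is $\pm\kappa$ times its divided difference along the curve. Hence $F$ and $H$ have equal total mass, and (D.1)'s inequality follows from the mean value theorem for divided differences.

In each use, two nodes are at a distance $\varepsilon\in(0,\varepsilon_0]$. A large constant $C_1$ in $\kappa$ makes every mass at least $2\pi$, for all such $\varepsilon$. At $\varepsilon_0$ the total mass is $O(\pi)$, which is below 1 for small $c_0$. It tends to infinity as $\varepsilon\to0$. We choose $\varepsilon$ so that it equals 1.

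**(a) $K\ge3$ and $b_2\ge b^{3/2}$, or $K=2$ and $b_2\ge b$.** On $v=0$, use the $2K-1$ nodes $0,\varepsilon,2b,3b,\dots,(2K-2)b$. Take $\varepsilon_0=b$ and $\kappa=C_1\pi b^{2K-2}=C_1\pi R_K$. Then $F$ has $K$ atoms and $H$ has $K-1$. Each has one subgroup and $u$-gaps at least $2b$.

**(b) $K\ge3$ and $b_2<b^{3/2}$.** Put $s=\max(b,b_2/b)$ and $\eta=b_2/s$, so that $\eta\le b\le s\le b^{1/2}$. Let $c_1=-2s$ and $c_l=2s+2(l-2)b$ for $2\le l\le K$. On $v=u^2$, use the nodes
$$c_1,\ c_1+\varepsilon,\ c_2,\ c_2+\eta,\ \dots,\ c_K,\ c_K+\eta,\qquad\varepsilon_0=\eta(b/s)^{2K-4}.$$
The product of distances is of order $\varepsilon s^{2K-2}$ at the first two nodes, and of order $\eta s^2b^{2K-4}$ at the others. We therefore take $\kappa=C_1\pi\eta s^2b^{2K-4}=C_1\pi R_K$.

Both measures have $u$-gaps at least $2b$, and their atoms lie in the ball of radius $M_0$ for small $c_0$. In $F$, the atoms $c_1$ and $c_2$ have the same height. Consecutive positive atoms of either measure differ in height by at least $8sb\ge b_2$. In $H$,
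$$(c_2+\eta)^2-(c_1+\varepsilon)^2\ge4s\eta=4b_2.$$
So both measures have the required gaps, while $K_1(F)=K-1$ and $K_1(H)=K$.

**(c) $K=2$ and $b_2<b$.** Put $\pi'=2\pi$. Let $F$ have masses $\pi'$ and $1-\pi'$ at $(b,0)$ and $(0,0)$. Let $H$ have the same masses at $(b,(1-\pi')b_2)$ and $(0,-\pi'b_2)$. For a smooth function $\chi$, Taylor expansion gives
$$\int\chi\,d(H-F)=\pi'(1-\pi')b_2\{\partial_v\chi(b,0)-\partial_v\chi(0,0)\}+O(\pi b_2^2),$$
with the remainder controlled by second derivatives. So (D.1) holds with $\kappa=\pi bb_2=\pi R_2$. Here $K_1(F)=1$ and $K_1(H)=2$.

In all three cases $\kappa=O(\pi R_K)=O(n^{-1/2})$, and the two measures differ in $(K_1,K_2)$. This proves (1).

For (2), use the nodes of (b) on $v=0$, with $s=b$ and $\eta=\min(\rho_n,b)$. This is valid for every $K\ge2$, and $\kappa=C_1\pi\eta b^{2K-2}\le C_1n^{-1/2}$. The $2K-1$ nodes other than $c_1+\varepsilon$ are pairwise at least $\eta$ apart. So no set of $K$ vectors has $\mathcal L<\eta/2$ for both $F$ and $H$. An estimator contradicting (2) would give a consistent test.

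For (3), take one subgroup with two sub-subgroups of sizes at least $m$, whose $\gamma$-values are $c_0$ apart. Form $m-1$ disjoint pairs with one subject from each, and exchange the memberships within each pair according to independent fair coins. Each sub-subgroup retains a fixed subject, so the partition determines every coin.

The two possible laws of the data from a pair are mutually absolutely continuous and do not depend on $n$. The Bayes probability of guessing one coin is thus a constant $\varrho<1$. By independence across pairs, all coins are guessed with probability at most $\varrho^{m-1}\to0$. ∎
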